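\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}

\begin{document}

\title{Proving Monotonic Improvement of Direct Advantage Policy Optimization with a Single Transfer of Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct Advantage Policy Optimization (DAPO) trains a language model by regressing the log policy ratio of each reasoning step on its advantage. Liu et al.\ proved that, for every exploratory training distribution, the exact solution strictly improves the KL-regularized value unless the reference policy is optimal. Their proof goes through KKT conditions, a sign analysis of the multiplier, and soft Bellman optimality. We give a proof that uses none of these and takes no derivatives. The regression target has total mass at least one. The solution therefore never exceeds the target, since any excess could be moved to an action that falls short. All residuals are thus nonnegative, and one telescoping sum gives both the improvement and its equality case.
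\end{abstract}

\section{Introduction}

Regression on log policy ratios is a common way to train large language models by reinforcement learning from offline data. DAPO, due to Liu et al.\ \cite{DAPO}, applies it to individual reasoning steps, with the advantage of the reference policy as the label. Their main theorem \cite[Theorem 3.2]{DAPO} guarantees that an exact update never lowers the regularized value, and leaves it unchanged only at the optimum.

The difficulty is that the regression usually cannot be fitted exactly. Its target is an exponential tilt of the reference policy, and the tilt has too much mass to be a policy. The solution then depends on the training distribution and is given only implicitly. Earlier analyses study it through its stationarity equations. We observe that the surplus of mass is by itself enough to prove the theorem. The paper contributes the following.
\begin{itemize}
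\item We show that the solution lies below the target at every action, by moving mass between two actions (Lemma \ref{lem:dom}). This replaces the whole Lagrangian analysis.
\item We deduce the theorem, under the original hypotheses, from one identity (Theorem \ref{thm:main}). The same identity settles the equality case, so no description of the optimal policy is needed.
\item We check that nothing quantitative is lost: our bound is at least the one constructed in the original proof (Proposition \ref{prop:compare}). This supplement is not used to prove the theorem. It also finds the training distribution with the largest bound at each state, a question raised in \cite[Remark 3.2]{DAPO}.
\end{itemize}

\subsection{Related Work}

\paragraph{The original proof} We follow the arXiv version \cite{DAPO}; a conference version appeared as \cite{DAPOconf}. The proof there forms a Lagrangian at each state, derives the KKT equations, and determines the sign of the multiplier from a KL identity. It bounds the one-step improvement by a second-moment inequality and then applies a performance difference lemma. For the equality case it computes the soft Bellman optimality operator and cites a theorem that characterizes the optimal policy as its fixed point. Of these steps we keep only the telescoping behind the performance difference lemma, which we carry out in place. The bound on the mass of the target is also due to Liu et al.\ \cite[Section 3.1]{DAPO}. They use it to explain why the target is not a policy, and it plays no part in their proof.

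\paragraph{Log-ratio regression in bandits} For one-step problems with actions sampled from the reference policy, Xu et al.\ \cite[Theorem 3.1]{Xu} and Sakhi et al.\ \cite{Sakhi} solve the stationarity equations of the same loss with the Lambert $W$ function. Sakhi et al.\ \cite[Section 4.1]{Sakhi} relate the sign of the multiplier to the mass of the target, and read off the inequality of Lemma \ref{lem:dom} in that setting. The inequality is also implicit in equation (A.2) of \cite{DAPO} once the sign of the multiplier is known. We therefore claim only its direct proof and the short route from it to the full theorem.

\paragraph{Standard tools} Exchange arguments are folklore in optimization. Telescoping advantages along a trajectory is the idea behind the performance difference lemma \cite{KL02} and potential-based reward shaping \cite{NHR}. Certifying optimality by writing a value gap as a KL divergence is familiar from, for example, the derivation of DPO \cite{DPO}.

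\section{Preliminaries}

\paragraph{Step-level MDP} We use the model of \cite{DAPO}. It has states $\cS$, actions $\cA$, rewards $r(s,a)$, deterministic transitions $s_{t+1}=f(s_t,a_t)$ and an initial distribution $\mu$. An episode stops at the first time $T$ at which $s_T$ is terminal. A policy $\pi\in\Pi$ is any choice of a distribution $\pi(\cdot|s)\in\Delta(\cA)$ at each nonterminal state. Whenever we speak of actions at $s$, the state $s$ is nonterminal.

\begin{assumption}\label{ass:finite}
The sets $\cS$ and $\cA$ are finite, and $T$ is bounded uniformly over policies and initial states.
\end{assumption}

\begin{assumption}\label{ass:mu}
The distribution $\mu$ has full support.
\end{assumption}

These are the standing assumptions of \cite{DAPO}, and they are in force throughout. Expected sums along an episode are written
\[
\E^\pi_\mu[g(s,a)]:=\E\Big[\sum_{t=0}^{T-1}g(s_t,a_t)\Big],\qquad s_0\sim\mu,\quad a_t\sim\pi(\cdot|s_t).
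\]

\paragraph{Value functions} Fix $\beta>0$ and a reference policy with $\pref(a|s)>0$ for all $s,a$. The KL-regularized value of $\pi$ is
\begin{equation}\label{eq:value}
V^\pi_\beta(s):=\E\Big[\sum_{t=0}^{T-1}\Big(r(s_t,a_t)-\beta\log\frac{\pi(a_t|s_t)}{\pref(a_t|s_t)}\Big)\,\Big|\,s_0=s\Big],\qquad a_t\sim\pi(\cdot|s_t).
\end{equation}
Given $s_t$, the logarithm has mean $\KL(\pi(\cdot|s_t),\pref(\cdot|s_t))$, so this agrees with the definition in \cite{DAPO}. Terminal states have value zero. We write $V^\pi_\beta(\mu)$ for the average over $s\sim\mu$, and $\pi^*_\beta$ for a policy maximizing it. The unregularized value $V^\pi$ is \eqref{eq:value} without the logarithm, so $V^{\pref}=V^{\pref}_\beta$. The advantage of the reference policy is
\begin{equation}\label{eq:adv}
A^{\pref}(s,a):=r(s,a)+V^{\pref}(f(s,a))-V^{\pref}(s).
\end{equation}
Conditioning on the first action shows that it has mean zero under $\pref(\cdot|s)$.

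\section{Direct Advantage Policy Optimization}

Section \ref{sec:obj} rewrites the objective as a fit to an unnormalized target, and Section \ref{sec:theory} states the results. The proofs are in the Appendix.

\subsection{Policy Objective}\label{sec:obj}

Let the training distributions $\nu_\cS$ and $\nu_\cA(\cdot|s)$ be exploratory, that is, of full support. Exact DAPO is the problem
\begin{equation}\label{eq:dapo}
\min_{\pi\in\Pi}\ \frac12\,\E_{s\sim\nu_\cS}\E_{a\sim\nu_\cA(\cdot|s)}\Big[\Big(\frac1\beta A^{\pref}(s,a)-\log\frac{\pi(a|s)}{\pref(a|s)}\Big)^2\Big].
\end{equation}
Define the \textbf{target}
\[
\hat\pi(a|s):=\pref(a|s)\exp\big\{A^{\pref}(s,a)/\beta\big\}.
\]
The residual inside the square in \eqref{eq:dapo} is $\log(\hat\pi(a|s)/\pi(a|s))$. The states decouple, so $\pi^+$ solves \eqref{eq:dapo} exactly when each $\pi^+(\cdot|s)$ minimizes
\begin{equation}\label{eq:local}
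\cL_s(p):=\frac12\sum_{a}\nu_\cA(a|s)\Big(\log\frac{\hat\pi(a|s)}{p(a)}\Big)^2,\qquad p\in\Delta(\cA).
\end{equation}
This loss is infinite precisely when $p$ has a zero entry, so $\pi^+>0$. Since $e^x\ge1+x$ and the advantage has mean zero, the target has mass
\begin{equation}\label{eq:mass}
Z_s:=\sum_a\hat\pi(a|s)\ \ge\ \sum_a\pref(a|s)\big(1+A^{\pref}(s,a)/\beta\big)=1.
\end{equation}

\subsection{Theoretical Analysis}\label{sec:theory}

Apart from positivity, the theorem needs one property of the solution.

\begin{lemma}[No overshoot]\label{lem:dom}
If $\pi^+$ solves \eqref{eq:dapo}, then $\pi^+(a|s)\le\hat\pi(a|s)$ for all $s,a$.
\end{lemma}

\begin{theorem}[Monotonic improvement; {\cite[Theorem 3.2]{DAPO}}]\label{thm:main}
Let $\pi^+$ solve \eqref{eq:dapo}, and set
\[
\lambda_s(\nu_\cA):=\beta\,\E_{a\sim\pi^+(\cdot|s)}\Big[\log\frac{\hat\pi(a|s)}{\pi^+(a|s)}\Big].
\]
Then $\lambda_s(\nu_\cA)\in[0,+\infty)$ for every $s$, and
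\begin{equation}\label{eq:main}
V^{\pi^+}_\beta(\mu)-V^{\pref}_\beta(\mu)=\E^{\pi^+}_\mu[\lambda_s(\nu_\cA)]\ge0.
\end{equation}
Equality holds throughout if and only if $\pref=\pi^*_\beta$. In that case $\pref$ is the only optimal policy.
\end{theorem}

The original statement asserts that some nonnegative function $\lambda_s$ satisfies \eqref{eq:main} with ``$\ge$'' in place of ``$=$''. Its equality case, as its proof makes explicit, is the vanishing of the value gap. Theorem \ref{thm:main} contains both assertions.

\begin{remark}[The solution is well defined]
The statement in \cite{DAPO} presupposes a unique solution, and Lemma \ref{lem:dom} justifies this too. A minimizer of $\cL_s$ exists because $\cL_s:\Delta(\cA)\to[0,+\infty]$ is continuous. By the lemma, all minimizers lie in the convex set $\{p\in\Delta(\cA):0<p\le\hat\pi(\cdot|s)\}$. There each $\log(\hat\pi(a|s)/p(a))$ is nonnegative and strictly convex in $p(a)$, and hence so is its square. The minimizer is therefore unique, and $\lambda_s$ is a function of $\nu_\cA(\cdot|s)\in\Delta(\cA)$ alone. We set $\lambda_s=0$ at terminal states and at non-exploratory distributions, where it is never evaluated.
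\end{remark}

The original proof uses a particular lower bound, namely $\beta$ times the Lagrange multiplier. In our notation it is
\[
\bar\lambda_s(\nu_\cA):=\beta\,\E_{a\sim\nu_\cA(\cdot|s)}\Big[\log\frac{\hat\pi(a|s)}{\pi^+(a|s)}\Big],
\]
which reduces to $\beta\,\KL(\pref(\cdot|s),\pi^+(\cdot|s))$ when $\nu_\cA=\pref$. The next result compares the two bounds. Its proof is the only place in the paper where we differentiate.

\begin{proposition}[Comparison of the bounds]\label{prop:compare}
At every state,
\begin{equation}\label{eq:chain}
0\le\bar\lambda_s(\nu_\cA)\le\lambda_s(\nu_\cA)\le\beta\log Z_s.
\end{equation}
The last three quantities coincide when $\nu_\cA(\cdot|s)=\hat\pi(\cdot|s)/Z_s$.
\end{proposition}

By Lemma \ref{lem:dom}, each of $\lambda_s$ and $\bar\lambda_s$ vanishes exactly when $\pi^+(\cdot|s)=\hat\pi(\cdot|s)$. So the original inequality and its equality case follow with $\bar\lambda_s$ as well. The proposition also shows that sampling actions from the normalized target maximizes both bounds at each state.

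\section{Discussion, Limitations, and Future Work}

The proof shows why the training distribution does not affect monotonicity. It decides how the shortfall $Z_s-1$ is shared among the actions, but it cannot make any share negative. The square is not essential either. The proofs of Lemma \ref{lem:dom} and Theorem \ref{thm:main} apply unchanged to every minimizer of a loss that is an unbounded, strictly increasing function of the absolute residual, such as the absolute or Huber loss.

Like the original theorem, the result concerns exact advantages and unrestricted policies. A parameterized class need not allow mass to be moved between two actions at one state, and extending the argument to such classes is left open. Proposition \ref{prop:compare} optimizes each state separately. It does not claim to maximize $V^{\pi^+}_\beta(\mu)$, which also depends on the states visited. Finally, our comparison of proofs is with \cite{DAPO} and the special cases in \cite{Xu,Sakhi}. We have not examined the proof printed in \cite{DAPOconf}, and we know of no other proof of the full theorem.

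\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:dom}}

\begin{proof}
Suppose $\pi^+(a|s)>\hat\pi(a|s)$. Since $\pi^+(\cdot|s)$ has mass $1\le Z_s$, some other action $b$ has $\pi^+(b|s)<\hat\pi(b|s)$. Move probability from $a$ to $b$, in an amount equal to the smaller of these two gaps. Both entries move strictly toward their targets without passing them. Their two terms in \eqref{eq:local} strictly decrease and the other terms are unchanged, contradicting minimality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Along any episode the advantages \eqref{eq:adv} telescope:
\[
\sum_{t<T}A^{\pref}(s_t,a_t)=\sum_{t<T}r(s_t,a_t)-V^{\pref}(s_0).
\]
Substituting this into \eqref{eq:value} and using $A^{\pref}=\beta\log(\hat\pi/\pref)$ gives, for every $\pi\in\Pi$,
\begin{equation}\label{eq:gap}
V^\pi_\beta(\mu)-V^{\pref}_\beta(\mu)=\beta\,\E^\pi_\mu\Big[\log\frac{\hat\pi(a|s)}{\pi(a|s)}\Big].
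\end{equation}
For $\pi=\pi^+$, every logarithm is finite and, by Lemma \ref{lem:dom}, nonnegative. This proves $\lambda_s(\nu_\cA)\in[0,+\infty)$ and \eqref{eq:main}.

If $\pref$ is optimal, the gap in \eqref{eq:main} cannot be positive, so it is zero. Conversely, suppose it is zero. Each pair $(s,a)$ occurs at time $0$ with probability $\mu(s)\pi^+(a|s)>0$, so all these logarithms vanish and $\hat\pi=\pi^+$. Now \eqref{eq:gap} reads
\[
V^\pi_\beta(\mu)-V^{\pref}_\beta(\mu)=-\beta\,\E^\pi_\mu\big[\KL(\pi(\cdot|s),\pi^+(\cdot|s))\big]\le0\qquad\text{for all }\pi\in\Pi,
\]
so $\pref$ is optimal. As $\mu$ has full support, the inequality is strict unless $\pi=\pi^+$, so the optimal policy is unique.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

\begin{proof}
Fix $s$ and write $p=\pi^+(\cdot|s)$, $\nu=\nu_\cA(\cdot|s)$ and $d=\log(\hat\pi(\cdot|s)/p)$. Then $\bar\lambda_s=\beta\E_\nu[d]$ and $\lambda_s=\beta\E_p[d]$, and $d\ge0$ by Lemma \ref{lem:dom}.

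Since $p>0$, mass can be moved in either direction between any two actions. At the minimizer, the partial derivatives $-\nu(a)d(a)/p(a)$ of $\cL_s$ are therefore all equal. Thus $\nu(a)d(a)=c\,p(a)$ for a constant $c$, and summing over $a$ shows $c=\E_\nu[d]\ge0$. Multiplying by $d(a)$ before summing gives
\[
c\,\E_p[d]=\E_\nu[d^2]\ge c^2.
\]
Hence $\E_p[d]\ge c$ if $c>0$, and this also holds for $c=0$ because $d\ge0$. Jensen's inequality gives $\E_p[d]\le\log\E_p[e^d]=\log Z_s$, which completes \eqref{eq:chain}.

If $\nu=\hat\pi(\cdot|s)/Z_s$, then $\E_\nu[d]=\log Z_s+\KL(\nu,p)\ge\log Z_s$. The last two inequalities in \eqref{eq:chain} are then equalities.
\end{proof}

\end{document}
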